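# The optimal exponent for deriving the Marchenko-Pastur law from a fixed number of replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Marchenko-Pastur law can be read off the free energy of the analog bipartite spin-glass, and this free energy can be computed with replicas. With $n$ replicas, the computation uses a single property of the weights: their linear projections of rank at most $n$ are Gaussian.

We determine how much of the law follows from this property, when it holds exactly and the layers have sizes $N$ and $\alpha N$ with $0<\alpha<1$. One replica does not imply the law. Two replicas do, with Kolmogorov error $O(\sqrt{\log N/N})$. Our main result is that no fixed number of replicas improves the exponent. For every $n$ and $\varepsilon>0$ there are ensembles whose first $n$ replicas are exactly Gaussian and whose error is at least $N^{-1/2-\varepsilon}$ with probability tending to one. For independent Gaussian weights the error is $N^{-1+o(1)}$. For fixed $n\ge2$ we also show that the largest possible probability of a bulk spectral gap of small width $\delta\ge N^{-1/2+\varepsilon}$ is $\exp(-\Theta(N\delta^2))$.

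**Keywords:** Spin Glasses, Replica Method, Random Matrix Theory, Moment Problems

## 1 Introduction

Replicas have linked spin glasses and random matrices since Edwards and Jones used them to recover the semicircle law [2]. Their reach has long been debated. Verbaarschot and Zirnbauer showed that the naive continuation to zero replicas misses the microscopic eigenvalue correlations [3], which were later recovered by finer continuations [4, 5]. On the macroscopic scale, Agliari, Alemanno, Barra and Fachechi [1] obtained the Marchenko-Pastur law from the replica symmetric free energy of a bipartite spin-glass with Gaussian spins and weights.

In this paper we ask how far the replica derivation of [1] can be improved, either by using fewer replicas or by extracting a more precise law. The weights $\xi\in\mathbb R^{P\times N}$ enter that derivation only through the identity

$$
\mathbb E\exp\Big(\frac{\beta}{\sqrt N}\sum_{a=1}^n \boldsymbol u_a^T\xi\boldsymbol v_a\Big)=\exp\Big(\frac{\beta^2}{2N}\sum_{a,b=1}^n(\boldsymbol u_a\cdot\boldsymbol u_b)(\boldsymbol v_a\cdot\boldsymbol v_b)\Big),\tag{1.1}
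$$

valid for all spin configurations $\boldsymbol u_a\in\mathbb R^P$, $\boldsymbol v_a\in\mathbb R^N$. Anything deduced from (1.1) must hold for every law of the weights that satisfies it, whatever priors, temperatures or couplings between replicas are used. We therefore study the class of all such laws, with $n$ fixed and $P/N=\alpha\in(0,1)$.

The worst-case Kolmogorov distance from the Marchenko-Pastur law is as follows.

| Assumption on the weights | Worst-case distance | Source |
|---|---|---|
| (1.1) with $n=1$ | of order one | Section 2.1 |
| (1.1) with any fixed $n\ge2$ | $N^{-1/2+o(1)}$ | Theorems 1 and 2 |
| independent Gaussian entries | $N^{-1+o(1)}$ | [6] |

Thus two replicas already give a rigorous derivation, with no continuation in $n$. On the other hand, any fixed number of replicas is compatible with an error of almost $\sqrt N$ in the eigenvalue count, in nearly every sample.

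We know of no earlier bound for this class in either direction. Standard extensions of the Marchenko-Pastur theorem to dependent entries [7, 8, 9] keep the columns independent, which is not assumed here. The closest earlier work is that of Meckes and Meckes [10], who showed for invariant Hermitian ensembles that *approximately* Gaussian low-dimensional marginals are compatible with almost any spectrum. Theorem 1 shows that exact Gaussianity is much more restrictive. Our examples must satisfy infinitely many exact constraints at each $N$.

Several of our tools are borrowed. The upper bound follows the scheme of Erdős and Turán [11], in which a one-sided bound on a logarithmic potential controls a discrepancy. The lower bound starts from the duality for moment problems, as used for $k$-wise independence in [12], and ends with an extrapolation in the spirit of the polynomial method [13]. In between we use Johansson's change of variables [14] and random characteristics [15].

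## 2 The analog bipartite spin-glass with $n$ Gaussian replicas

### 2.1 The model and the results

Fix a rational $\alpha\in(0,1)$ and let $N\to\infty$ with $P=\alpha N$ an integer. Put $X=\xi/\sqrt N$, and let $\lambda=(\lambda_1,\dots,\lambda_P)$ be the eigenvalues of $\mathbf C=XX^T$. Averaging over standard Gaussian spins gives the partition function

$$
Z(\beta|\xi)=\mathbb E_{\boldsymbol u,\boldsymbol v}\,e^{\beta\boldsymbol u^TX\boldsymbol v}=\det(1-\beta^2\mathbf C)^{-1/2}
$$

when $\beta^2\|\mathbf C\|<1$. Otherwise $Z=\infty$. The Marchenko-Pastur density and the replica symmetric free energy of [1] can be written as

$$
\rho(x)=\frac{\sqrt{[(\gamma_+-x)(x-\gamma_-)]_+}}{2\pi\alpha x},\qquad f(\alpha,\beta)=-\frac\alpha2\int\log(1-\beta^2x)\rho(x)\,dx,
$$

where $\gamma_\pm=(1\pm\sqrt\alpha)^2$. Let $R$ be the distribution function of $\rho$. For any finite list $\lambda$ of reals, set

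$$
\mathcal N_\lambda(x)=\#\{i:\lambda_i\le x\},\qquad \mathcal D_\lambda=\mathcal N_\lambda-PR,\qquad D(\lambda)=\sup_x|\mathcal D_\lambda(x)|.
$$

The Kolmogorov distance of the spectrum from $\rho$ is $d_K=D(\lambda)/P$. It is a continuous function of $\xi$.

We write $\mathbb P,\mathbb E$ for independent standard Gaussian weights, and $|\cdot|$ for the Frobenius norm. *Invariant* means invariant under $\xi\mapsto O\xi O'$ for all orthogonal $O,O'$.

**Definition.** $\mathcal G_n$ is the set of laws $Q$ on $\mathbb R^{P\times N}$ under which $\langle A,\xi\rangle$ is a centered Gaussian of variance $|A|^2$ for every matrix $A$ of rank at most $n$.

This is equivalent to (1.1). By the Cramér-Wold theorem, it also says that any $n$ vectors $\xi^T\boldsymbol u_1,\dots,\xi^T\boldsymbol u_n$ have the same joint law under $Q$ as under $\mathbb P$. In particular $\mathcal G_P=\{\mathbb P\}$.

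One replica is not enough. Let $\xi=\chi O$, where $O$ has uniformly random orthonormal rows and $\chi^2$ is an independent chi-square variable with $N$ degrees of freedom. This law belongs to $\mathcal G_1$, but $\mathbf C$ is a multiple of the identity, so $d_K\ge1/2$.

Below, $N$ is large. The constants $c,C>0$ depend only on $\alpha$ and on the parameters declared fixed.

**Theorem 1.** *The following hold uniformly over $Q\in\mathcal G_2$.*

*(a) For $0<\delta\le1$ we have $Q(d_K>\delta)\le N^Ce^{-cN\delta^2}$. Hence $\mathbb E_Qd_K\le C\sqrt{\log N/N}$.*

*(b) The extreme eigenvalues converge in probability to $\gamma_\pm$. For fixed $0<\beta<(1+\sqrt\alpha)^{-1}$, with probability tending to one,*

$$
|N^{-1}\log Z(\beta|\xi)-f(\alpha,\beta)|\le CN^{-1}\log N.
$$

The free energy is controlled in probability because $Z=\infty$ has positive probability even under $\mathbb P$. Our main result shows that the exponent in (a) is optimal for every fixed number of replicas.

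**Theorem 2.** *For fixed $n\ge2$ and $\varepsilon>0$ there are invariant laws $Q_N\in\mathcal G_n$ such that*

$$
Q_N\big(d_K\ge N^{-1/2-\varepsilon}\big)\longrightarrow1 .
$$

*Consequently $\sup_{Q\in\mathcal G_n}\mathbb E_Qd_K=N^{-1/2+o(1)}$.*

The tail in (a) has the optimal order as well.

**Theorem 3.** *Fix $n\ge2$, $\varepsilon>0$ and $x_0\in(\gamma_-,\gamma_+)$. There is $\delta_0>0$ such that, for $N^{-1/2+\varepsilon}\le\delta\le\delta_0$,*

$$
e^{-CN\delta^2}\le\sup_{Q\in\mathcal G_n}Q\big(\mathbf C\text{ has no eigenvalue in }[x_0-\delta,x_0+\delta]\big)\le e^{-cN\delta^2}.
$$

Under $\mathbb P$, by contrast, a gap of fixed width has probability at most $e^{-cN^2}$ [16].

### 2.2 Facts about independent weights

Write $\Delta$ for the Vandermonde determinant, and put

$$
p_\lambda(z)=\prod_i(z-\lambda_i),\qquad U(z)=\int\log|z-x|\,\rho(x)\,dx,\qquad h_\lambda=\log|p_\lambda|-PU .
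$$

We use three known results.

*The Wishart density* [17]. Under $\mathbb P$ the unordered eigenvalues have density proportional to $|\Delta(\lambda)|\prod_iw(\lambda_i)$ on $\mathbb R_+^P$, where $w(x)=x^{(N-P-1)/2}e^{-Nx/2}$. Let $\mathcal Z_k$ be the integral of the same expression in $k$ variables, and let $s_\alpha=(\alpha\log\alpha-1-\alpha)/2$. The Selberg and Stirling formulas give

$$
\frac{\mathcal Z_P}{\mathcal Z_{P-1}}=\Big(\frac2N\Big)^{\frac{N+P-1}2}\frac{\Gamma(N/2)\,\Gamma(1+P/2)}{\Gamma(3/2)}=N^{O(1)}e^{Ns_\alpha}.\tag{2.1}
$$

*The equilibrium property of $\rho$* [16, 17]. For $x>0$,

$$
w(x)e^{PU(x)}=x^{-1/2}e^{Ns_\alpha-NV(x)}.\tag{2.2}
$$

Here $V=0$ on $[\gamma_-,\gamma_+]$. Elsewhere $V>0$ and $|V'(x)|=\sqrt{(x-\gamma_-)(x-\gamma_+)}/(2x)$.

*Rigidity* [6, Theorems 3.1 and 3.3]. There is a sequence $K=N^{o(1)}$, with $K\ge\log N$, such that with $\mathbb P$-probability tending to one

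$$
D(\lambda)\le K\quad\text{and}\quad\lambda\in J^P,\qquad J:=[\gamma_--KN^{-2/3},\gamma_++KN^{-2/3}].
$$

We call such a list *rigid*.

We also need an elementary estimate. For a list $\lambda$ of at most $P$ points in a fixed bounded interval,

$$
\begin{aligned}
h_\lambda(z)&\le C(1+D(\lambda))\log N&&\text{for all }z\in\mathbb C,\\
h_\lambda(z)&\ge-C(1+D(\lambda))\log N&&\text{if }|z|\le2N\text{ and }\operatorname{dist}(z,\lambda)\ge N^{-4}.
\end{aligned}\tag{2.3}
$$

For $|z|\le2N$, integrate $\log\max(|z-x|,N^{-4})$ by parts against $d\mathcal D_\lambda(x)$. This function has supremum norm and total variation $O(\log N)$ on the interval, and the truncation changes $PU$ by $O(N^{-3})$. For $|z|>2N$, expanding at infinity gives $h_\lambda\le C$.

## 3 Two replicas and the Marchenko-Pastur law

In this section we prove Theorem 1. Let $Q\in\mathcal G_2$.

### 3.1 The two-replica partition function

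For $\operatorname{Im}z>0$ we have the absolutely convergent representation

$$
\frac{\pi^P}{|p_\lambda(z)|}=\iint e^{\,i\boldsymbol u_1^T(z-\mathbf C)\boldsymbol u_1-i\boldsymbol u_2^T(\bar z-\mathbf C)\boldsymbol u_2}\,d\boldsymbol u_1d\boldsymbol u_2 .
$$

The integrand depends on $\xi$ only through $\xi^T\boldsymbol u_1$ and $\xi^T\boldsymbol u_2$. Hence $|p_\lambda(z)|^{-1}$ has the same mean under $Q$ and $\mathbb P$.

If $q$ is a polynomial of degree less than $P$, then $\mathbb P$-almost surely

$$
\frac{q(z)}{p_\lambda(z)}=\sum_i\frac{q(\lambda_i)}{p_\lambda'(\lambda_i)(z-\lambda_i)}.
$$

Dividing the Wishart density by $|p'_\lambda(\lambda_i)|$ removes the interaction of $\lambda_i$ with the other eigenvalues. Therefore

$$
\mathbb E_Q\Big|\frac{q(z)}{p_\lambda(z)}\Big|\le\frac{P\mathcal Z_{P-1}}{\mathcal Z_P}\int_0^\infty\frac{|q(x)|w(x)}{|z-x|}\,dx.\tag{3.1}
$$

Take $q$ monic with zeros $R^{-1}(j/P)$, $1\le j<P$. Then (2.1)–(2.3) give

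$$
\mathbb E_Qe^{-h_\lambda(z)}\le N^C\qquad(\operatorname{Im}z\ge1/N,\ |z|\le2N).\tag{3.2}
$$

### 3.2 From the potential to the spectrum

For unit vectors, $\boldsymbol u^T\xi\boldsymbol v$ is standard normal. A union bound over $1/4$-nets of the two spheres gives a constant $\Lambda>\gamma_+$ with $Q(\|\mathbf C\|>\Lambda)\le e^{-N}$.

Let $1\le L\le N$. Apply (3.2) and Markov's inequality on a grid of mesh $N^{-2}$ in the segment $\operatorname{Im}z=1/N$, $|\operatorname{Re}z|\le N$. On this segment $|\nabla h_\lambda|\le2N^2$. If $\|\mathbf C\|\le\Lambda$, then $|h_\lambda|\le C$ on the rest of the line, and $h_\lambda$ vanishes at infinity. By the minimum principle and symmetry, outside an event of probability $N^Ce^{-L}$,

$$
\|\mathbf C\|\le\Lambda\qquad\text{and}\qquad h_\lambda(z)\ge-CL\quad\text{for }|\operatorname{Im}z|\ge1/N.\tag{3.3}
$$

At distance at least $\theta$ from $\lambda\cup[\gamma_-,\gamma_+]$ we have $|\nabla h_\lambda|\le2P/\theta$. So (3.3) extends to all such points, with a constant depending on $\theta$.

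The function $H(z)=\int\mathcal D_\lambda(x)(z-x)^{-1}dx$ vanishes at infinity and has real part $h_\lambda$. A holomorphic function $g$ with nonnegative real part in the unit disc satisfies $|g(\zeta)|\le2|g(0)|/(1-|\zeta|)$. Applied to $H+CL$ in $\{|z|>\Lambda+1\}$, this gives $|H(2i(\Lambda+1))|\le CL$. Applied next in $\{\operatorname{Im}z>1/N\}$, it gives

$$
|H(x+i\eta)|\le CL/\eta\qquad(|x|\le\Lambda+3,\ 2/N\le\eta\le1).
$$

Now $-\pi^{-1}\operatorname{Im}H(x+i\eta)$ is the Poisson integral of $\mathcal D_\lambda$. Since $\mathcal N_\lambda$ is increasing and $\rho$ is bounded, there is an interval of length $6\eta$, with an endpoint in $[0,\Lambda]$, on which $\pm\mathcal D_\lambda\ge D(\lambda)-CP\eta$ for one choice of sign. The Poisson kernel centered at its midpoint gives it mass greater than $3/4$. Hence

$$
D(\lambda)/2\le CL/\eta+CP\eta.
$$

The choice $\eta=\sqrt{L/N}$ gives $d_K\le C\sqrt{L/N}$. Taking $L=cN\delta^2$ proves (a), which is trivial when $cN\delta^2<1$.

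### 3.3 The edges and the free energy

Take $q=1$ and $z=x+i\eta$ in (3.1). Integrate against a continuous, compactly supported $\chi(x)\ge0$, divide by $2\log(1/\eta)$, and let $\eta\downarrow0$. Fatou's lemma gives

$$
\mathbb E_Q\sum_{i:\,\chi(\lambda_i)>0}\frac{\chi(\lambda_i)}{|p'_\lambda(\lambda_i)|}\le\frac{P\mathcal Z_{P-1}}{\mathcal Z_P}\int_0^\infty\chi w\,dx .
$$

Fix a small $\theta>0$. Choose $\chi=\chi_0e^{PU}$, where $\chi_0$ is a fixed cutoff that vanishes near $[\gamma_-,\gamma_+]$ and equals one on $[0,\Lambda]\setminus(\gamma_--\theta,\gamma_++\theta)$. By (2.1) and (2.2), the right side is at most $e^{-cN}$.

On the event $\{D(\lambda)\le N^{2/3},\ \|\mathbf C\|\le\Lambda\}$, estimate (2.3) gives $|p_\lambda'(\lambda_i)|\le e^{PU(\lambda_i)+o(N)}$. By Markov's inequality and (a), all eigenvalues therefore lie in $(\gamma_--\theta,\gamma_++\theta)$ with probability tending to one. Together with (a), this proves convergence of the extreme eigenvalues.

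Finally use (3.3) with $L=C\log N$. With probability tending to one, $h_\lambda\ge-C\log N$ at all points at distance greater than $2\theta$ from $[\gamma_-,\gamma_+]$. Since $h_\lambda(\infty)=0$, Harnack's inequality gives $|h_\lambda(\beta^{-2})|\le C\log N$ when $2\theta<\beta^{-2}-\gamma_+$. The identity $\log Z-Nf=-h_\lambda(\beta^{-2})/2$ completes the proof. ∎

## 4 Observables of $n$ replicas

From now on $n\ge2$ is fixed. Let $\mathcal V_n$ be the linear span of the polynomials $X\mapsto\langle A,X\rangle^k$, with $k\ge0$ and $\operatorname{rank}A\le n$. A Gaussian law is determined by its moments. So $Q\in\mathcal G_n$ if and only if $\mathbb E_QF=\mathbb EF$ for all $F\in\mathcal V_n$.

### 4.1 The duality route

**Lemma 4.** *Let $b:\mathbb R^{P\times N}\to[0,1]$ be continuous and invariant. There is an invariant $Q\in\mathcal G_n$ with*

$$
\mathbb E_Qb=\inf\{\mathbb EF:\ F\in\mathcal V_n\text{ invariant},\ F\ge b\}.
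$$

*Proof.* For continuous $g$ of polynomial growth, put $\Phi(g)=\inf\{\mathbb EF:F\in\mathcal V_n,\ F\ge g\}$. This functional is sublinear. It is finite, because $\Phi(g)\ge\mathbb Eg$ and $1+\sum_{i,j}X_{ij}^{2k}\in\mathcal V_n$.

By the Hahn-Banach theorem there is a linear functional $\mathcal L\le\Phi$ with $\mathcal L(b)=\Phi(b)$. It is positive, since $\Phi(g)\le0$ for $g\le0$. It agrees with $\mathbb E$ on $\mathcal V_n$, since $\Phi(\pm F)=\pm\mathbb EF$ there.

The Riesz theorem represents $\mathcal L$ by a measure $Q$ on compactly supported functions. If $\chi_r$ is a cutoff equal to one on $\{|X|\le r\}$, then $|g|(1-\chi_r)\le|X||g|/r$. So the representation extends to all $g$, and $Q\in\mathcal G_n$. Averaging $Q$ and $F$ over rotations makes them invariant. ∎

### 4.2 The interpolation formula

An invariant $F\in\mathcal V_n$ is a symmetric polynomial in the eigenvalues. We write it as $F(\lambda)$ and allow complex arguments. The next lemma recovers $F$ from its dependence on only $2n$ eigenvalues.

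For $\mu\in J^{P-2n}$ and $\lambda\in J^P$, let $\phi_\lambda=(p_\mu/p_\lambda)^{1/2}$. We take the branch that is holomorphic on $\mathbb C\setminus J$ and asymptotic to $z^{-n}$. Let $\Gamma$ be a counterclockwise contour around $J$. For a continuous function $\phi$ on $\Gamma$, define

$$
\mathcal F(\phi)=\frac{(-1)^{n(n-1)/2}}{n!}\oint_{\Gamma^n}F(x,x,\mu)\,\Delta(x)^2\prod_{j=1}^n\phi(x_j)\frac{dx_j}{2\pi i},\tag{4.1}
$$

where each of $x_1,\dots,x_n$ is listed twice among the arguments of $F$.

**Lemma 5.** *If $F\in\mathcal V_n$ is invariant, then $F(\lambda)=\mathcal F(\phi_\lambda)$ for every $\lambda\in J^P$.*

*Proof.* Let $\mathcal W$ be the span of the Taylor coefficients, at $s=0$, of $\prod_{a\le n}\prod_{i\le P}(1-s_a\lambda_i)^{-1/2}$. We first show that $F\in\mathcal W$.

Write a matrix of rank at most $n$ as $A=\sum_{a\le n}\boldsymbol u_a\boldsymbol v_a^T$, with orthonormal $\boldsymbol u_a$. The average of $\langle A,XO'\rangle^k$ over $O'$ is a rotation-invariant polynomial in the vectors $X^T\boldsymbol u_a$. It is therefore a polynomial in their scalar products $\boldsymbol u_a^T\mathbf C\boldsymbol u_b$. Since powers of linear forms span all polynomials, $F$ is a linear combination of the functions

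$$
F_{k,\Xi}(\lambda)=\int\big(\operatorname{Tr}[(\Xi\oplus0)\,O\operatorname{diag}(\lambda)O^T]\big)^k\,dO,
$$

with $\Xi$ a symmetric $n\times n$ matrix.

Let $Y$ be a $P\times n$ matrix with independent centered Gaussian rows of covariance $\Sigma>0$. The mean of $F_{k,Y^TY}(\lambda)$ is the $k$-th moment of $\operatorname{Tr}Y^T\operatorname{diag}(\lambda)Y$. This variable has moment generating function $\prod_{a,i}(1-2\theta s_a\lambda_i)^{-1/2}$, where $s_a$ are the eigenvalues of $\Sigma$. So that mean belongs to $\mathcal W$.

Suppose a linear functional $\mathcal L$ vanishes on $\mathcal W$. Then the polynomial $\Xi\mapsto\mathcal L(F_{k,\Xi})$ has mean zero under the Wishart law of $Y^TY$, for every $\Sigma$. By uniqueness of Laplace transforms it vanishes identically. Hence $F\in\mathcal W$.

It now suffices to prove the formula for $F(\lambda)=\prod_{a,i}(1-\lambda_i/z_a)^{-1/2}$ with large distinct $z_a$, and then to expand in the variables $1/z_a$. After cancelling the factors that contain $\mu$, the claim reads

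$$
\prod_a\phi_\lambda(z_a)=\frac{(-1)^{n(n-1)/2}}{n!}\oint_{\Gamma^n}\frac{\Delta(x)^2}{\prod_{a,j}(z_a-x_j)}\prod_j\phi_\lambda(x_j)\frac{dx_j}{2\pi i}.
$$

By the Cauchy determinant and the Andréief identity, the right side equals

$$
\frac1{\Delta(z)}\det\Big[\oint_\Gamma\frac{x^{k-1}\phi_\lambda(x)}{z_a-x}\frac{dx}{2\pi i}\Big]_{a,k\le n}=\frac{\det[z_a^{k-1}\phi_\lambda(z_a)]}{\Delta(z)}=\prod_a\phi_\lambda(z_a).
$$

Here we used that $x^{k-1}\phi_\lambda(x)\to0$ at infinity for $k\le n$. ∎

### 4.3 Smoothing and an a priori bound

Let $G$ have independent centered Gaussian entries of variance $1/N$, and set

$$
F_t(X)=\mathbb E_GF\big(\sqrt{1-t}\,X+\sqrt t\,G\big).
$$

This operation preserves $\mathcal V_n$, invariance and the mean. It is integration against a multiple of the kernel $\exp(-N|X'-\sqrt{1-t}X|^2/2t)$. So for $F\ge0$ and real $X,Y$,

$$
|F_t(X+iY)|\le e^{N|Y|^2/2t}F_t(X),\qquad e^{N|X|^2/2t}F_t(X)\text{ is log-convex}.\tag{4.2}
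$$

We apply (4.2) to rectangular diagonal matrices, that is, in the coordinates $\sqrt{\lambda_i}$.

**Lemma 6.** *Let $F\in\mathcal V_n$ be invariant, with $F\ge0$ and $\mathbb EF\le1$. Let $N^{-3}\le t\le1/2$ and $N^{-2}\le\eta\le\min(\sqrt{t/N},N^{-3/4})$, and put $\Gamma=\{z:\operatorname{dist}(z,J)=\eta\}$. There is $\mu\in J^{P-2n}$ with $D(\mu)\le K+2n$ such that*

$$
\sup_{x\in\Gamma^n}|F_t(x,x,\mu)|\le e^{CK^2}.\tag{4.3}
$$

*Consequently, for every $\lambda\in J^P$,*

$$
F_t(\lambda)\le\exp\Big(CK^2-\frac n2\min_\Gamma h_\lambda\Big).\tag{4.4}
$$

*Proof.* Under $\mathbb P$, label the eigenvalues at random as $(y,\mu)$, with $y\in\mathbb R_+^{2n}$. We have $\mathbb E[F_t\,|\,\mu]\le2$ with probability at least $1/2$. So we can fix such a $\mu$ that is also part of a rigid list.

By (2.2), the conditional density of $y$ is proportional to

$$
|\Delta(y)|\prod_jy_j^{-1/2}e^{h_\mu(y_j)-NV(y_j)}.
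$$

By (2.3), the integral of this expression is at most $e^{CK^2}$. Call $y$ *separated* if its coordinates are at distance at least $N^{-4}$ from each other and from $\mu$. Within distance $O(N^{-3/4})$ of $J$ we have $NV\le CK^{3/2}$. So the conditional density is at least $e^{-CK^2}$ at every separated $y$ with coordinates in that range.

Let $x\in\Gamma^n$, and write $\sqrt{x_j}=a_j+ib_j$, so that $|b_j|\le C\eta$. The first part of (4.2) gives $|F_t(x,x,\mu)|\le CF_t(y^0,\mu)$, where $\sqrt{y^0}=(a,a)$.

In the coordinates $\sqrt y$, consider the cube of side $N^{-2}$ centered at $(a,a)$. The non-separated points occupy a fraction $O(1/N)$ of it. It therefore contains a centrally symmetric set of separated points with at least half its volume. By the second part of (4.2), $F_t(y^0,\mu)$ is at most $C$ times the average of $F_t(\cdot,\mu)$ over this set. That average is at most $e^{CK^2}\mathbb E[F_t\,|\,\mu]$, which proves (4.3).

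Since $|\phi_\lambda|=e^{(h_\mu-h_\lambda)/2}$, Lemma 5 and (2.3) give (4.4). ∎

### 4.4 Spectral gaps

*Proof of Theorem 3.* A gap forces $d_K\ge c\delta$, so the upper bound follows from Theorem 1.

For the lower bound, let $E=[\gamma_-,\gamma_+]\setminus(x_0-3\delta,x_0+3\delta)$. Let $g_E$ be the Green function of the complement of $E$ in the Riemann sphere, and let $\omega_x$ be harmonic measure from $x$. The balayage identity [18, Section II.4] states that

$$
\int\log|z-y|\,d\omega_x(y)=\log|z-x|+g_E(z,x)-g_E(x,\infty).
$$

The set $E$ contains $\{3\delta\le|y-x_0|\le a\}$, where $a=\min_\pm|x_0-\gamma_\pm|$. Comparison with this set, through the map $y\mapsto(y-x_0)^2$, gives

$$
g_E(x,\infty)\le\frac12\log\frac{a+3\delta}{a-3\delta}\le C\delta\qquad(|x-x_0|<3\delta).
$$

Sweep the mass $O(\delta)$ that $\rho$ gives to $(x_0-3\delta,x_0+3\delta)$ onto $E$, using the measures $\omega_x$. We obtain a probability measure $\nu$ on $E$ with $\int\log|z-y|\,d\nu(y)\ge U(z)-C\delta^2$. Let $\lambda\in E^P$ be its quantiles, and take $t=N^{-3}$, $\eta=N^{-2}$. Integrating by parts as in (2.3) gives $h_\lambda\ge-CN\delta^2-C\log N$ on $\Gamma$.

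Let $b$ be the distance from the spectrum to $[x_0-\delta,x_0+\delta]$, divided by $\delta$ and truncated at one. Suppose $F\in\mathcal V_n$ is invariant and $F\ge b$. When $\|G\|\le3$, the smoothing moves each eigenvalue by $O(N^{-3/2})$, so $F_t(\lambda)\ge1/2$. Applying (4.4) to $F/\mathbb EF$ gives $\mathbb EF\ge e^{-CK^2-CN\delta^2}$. Since $K^2\le N\delta^2$, Lemma 4 concludes the proof. ∎

## 5 Ensembles that attain the exponent $1/2$

The preceding argument loses a factor $e^{CK^2}$ in probability. To prove Theorem 2 we must remove this loss.

By Lemma 5, an observable is a polynomial of degree $n$ in $\phi_\lambda$. We shall find a line $\tau\mapsto\phi_\lambda\cdot(1+\tau(S-1))$ whose points with small $\tau$ come, up to negligible errors, from typical Wishart spectra. Its point $\tau=1$ comes from a spectrum with a large discrepancy. Extrapolation then shows that no observable can separate the two.

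We may assume $\varepsilon<1/20$, and we prove the theorem with $3\varepsilon$ in place of $\varepsilon$. Set

$$
\eta=N^{-3/4},\qquad t=N^{-1/2+\varepsilon},\qquad\sigma=N^{-1/2+2\varepsilon},\qquad\kappa=1-\varepsilon .
$$

Let $x_0=1+\alpha$ and $I=[x_0-\sqrt\alpha,x_0+\sqrt\alpha]$, an interval in the bulk. We also use an integer $M$, which is sent to infinity after $N$. Constants that depend on $M$ carry it as a subscript. All $o(\cdot)$ terms refer to $N\to\infty$ at fixed $M$, and are uniform in $F$ and in rigid $\lambda$.

### 5.1 A line of multipliers

Take a smooth even real function $\omega$, supported in $(-\sqrt\alpha,\sqrt\alpha)$, with Fourier transform $\hat\omega\ge0$ and $\int_0^\infty k\hat\omega(k)\,dk=1$. Define

$$
g_0(z)=\int\frac{\omega'(x)}{z-x}\,dx,\qquad g(z)=\frac1M\sum_{j=1}^Mg_0\big(2^j(z-x_0)\big).
$$

The function $g$ is holomorphic off a compact subinterval of the interior of $I$. It vanishes at infinity and satisfies $g(\bar z)=\overline{g(z)}$. In the upper half-plane,

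$$
g(z)=\int_0^\infty a(k)e^{ik(z-x_0)}dk,\qquad a(k)=\frac1M\sum_{j=1}^M4^{-j}k\,\hat\omega(2^{-j}k).
$$

Here $a$ is a rapidly decreasing probability density, and $ka(k)\le C/M$. Thus $|g|\le1$, $g(x_0+i0)=1$ and $g'(x_0+i0)\ne0$.

For a function $u$ on $\mathbb R$, write $u[x,y]$ for its divided difference and $[u]^2=\iint|u[x,y]|^2dx\,dy$. Plancherel's theorem gives

$$
[g(\cdot+i0)]^2=C\int_0^\infty ka(k)^2\,dk\le C/M.
$$

Now set

$$
S=\exp\big((1+\sigma)^{-\kappa}-(1+\sigma-g)^{-\kappa}\big),\qquad S_\tau=1+\tau(S-1).
$$

For $\operatorname{Re}\zeta>0$ we have $\operatorname{Re}\zeta^{-\kappa}\ge\cos(\kappa\pi/2)|\zeta|^{-\kappa}$. So $S$, as a function of $g$ in the closed unit disc, is bounded by $e$ and is Lipschitz uniformly in $\sigma$. In particular $|S_\tau-1|\le1/2$ for $0\le\tau\le1/8$.

For $\tau\in[0,1/8]\cup\{1\}$, Cauchy's formula gives

$$
2\log S_\tau(z)=\int\frac{\psi_\tau(x)}{z-x}\,dx,\qquad\psi_\tau(x)=-\frac2\pi\operatorname{Im}\log S_\tau(x+i0).\tag{5.1}
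$$

Each $\psi_\tau$ is smooth and supported in the interior of $I$. The bounds above give

$$
\|\psi_\tau'\|_\infty\le C_M,\quad[\psi_\tau]^2\le\frac CM\quad(\tau\le1/8);\qquad\|\psi_1'\|_\infty\le C_M\sigma^{-2}=o(N).\tag{5.2}
$$

### 5.2 Realizing the multipliers by spectra

Define $T_\tau$ by $PR(T_\tau(x))=PR(x)-\psi_\tau(x)$ on $I$, and as the identity elsewhere. By (5.2) it is an increasing diffeomorphism. Let $\Psi_\tau=T_\tau^{-1}$, acting on lists coordinatewise. For $\tau\le1/8$, both maps are within $C_M/N$ of the identity in the $C^1$ norm.

**Lemma 7.** *For rigid $\lambda$ and $\tau\in[0,1/8]\cup\{1\}$, there is $\lambda^\tau\in J^P$ such that*

$$
\Big|\log\frac{p_\lambda(z)}{p_{\lambda^\tau}(z)}-2\log S_\tau(z)\Big|\le e^{-K^3}\qquad\text{for }\operatorname{dist}(z,J)\ge\eta,\tag{5.3}
$$

*where the logarithms vanish at infinity. Only points in $I$ are moved. If $\tau\le1/8$, then $\max_i|\lambda_i^\tau-\Psi_\tau(\lambda_i)|\le N^{-5/4+o(1)}$.*

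*Proof.* We drop the subscript $\tau$ and put $y=\Psi(\lambda)$. Then $\mathcal N_y=PR-\psi+\mathcal D_\lambda\circ T$, and hence

$$
\log\frac{p_\lambda(z)}{p_y(z)}=\int\frac{\psi(x)-\mathcal E(x)}{z-x}\,dx,\qquad\mathcal E=\mathcal D_\lambda\circ T-\mathcal D_\lambda .
$$

The error $\mathcal E$ is supported in $I$ and bounded by $2K$. We cancel its local moments by moving the points once more.

Cut $I$ into cells of equal length $\ell\in[\eta/8,\eta/4]$, and let $r=\lceil K^3\rceil$. Fix a cell $B$. Let $\mathcal P$ be the space of real polynomials of degree at most $r$, with norm $\|q\|=\sup_B|q|$. We seek $u\in\mathcal P$ such that

$$
\sum_{y_i\in B}\int_{y_i}^{y_i+u(y_i)}q\,dx=\int_B\mathcal Eq\,dx\qquad\text{for all }q\in\mathcal P.\tag{5.4}
$$

The Markov inequality $\|q'\|\le2r^2\|q\|/\ell$ implies $\int_Bq^2\ge c\ell r^{-2}\|q\|^2$. Moreover, $\mathcal N_y$ is within $K$ of a function whose derivative on $I$ is comparable to $N$. So $B$ contains $O(N\ell)$ points, and

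$$
\sum_{y_i\in B}q(y_i)^2\ge cN\int_Bq^2-CKr^2\|q\|^2\ge c'N\ell r^{-2}\|q\|^2.
$$

Regard the left side of (5.4) as a map from $\mathcal P$ to its dual. By the last inequality, its linear part at $u=0$ has an inverse of norm at most $Cr^2/(N\ell)$.

Polynomials of degree at most $r$ grow by a bounded factor within distance $\ell r^{-2}$ of $B$. So on the ball $\|u\|\le c_1\ell r^{-4}$, the nonlinear remainder has Lipschitz constant at most $Cc_1N\ell r^{-2}$. Let $\|\mathcal E\|_*\le2K\ell$ be the dual norm of the right side of (5.4). For a small constant $c_1$, the contraction principle gives a solution with

$$
\|u\|\le\frac{Cr^2}{N\ell}\|\mathcal E\|_*\le\frac{CKr^2}N=o(\ell r^{-4}).\tag{5.5}
$$

Set $\lambda_i^\tau=y_i+u(y_i)$ in each cell. Expand $(z-x)^{-1}$ to order $r$ about the center of the cell. Within distance $\ell$ of the center, the remainder is at most $C\eta^{-1}4^{-r}$. By (5.1) and (5.4), the left side of (5.3) is at most $N^C4^{-r}\le e^{-K^3}$.

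Finally let $\tau\le1/8$. A change of variables gives

$$
\int_B\mathcal Eq=\int_{T(B)}\mathcal D_\lambda\,(q\circ\Psi)\Psi'-\int_B\mathcal D_\lambda\,q .
$$

The symmetric difference of $B$ and $T(B)$ has length at most $C_M/N$. On their intersection, $|(q\circ\Psi)\Psi'-q|\le C_Mr^2\|q\|/(N\ell)$. Thus $\|\mathcal E\|_*\le C_MKr^2/N$, and (5.5) gives $\|u\|\le C_MKr^4/(N^2\ell)=N^{-5/4+o(1)}$. ∎

### 5.3 Small values of $\tau$ give typical spectra

**Lemma 8.** *Let $\tau\le1/8$.*

*(a) Under $\mathbb P$, the laws of $\Psi_\tau(\lambda)$ and $\lambda$ are within $CM^{-1/2}+o(1)$ in total variation.*

*(b) If $F$ is as in Lemma 6 and $\lambda$ is rigid, then $1+F_t(\lambda^\tau)=(1+o(1))\big(1+F_t(\Psi_\tau(\lambda))\big)$.*

*Proof.* (a) Write $\Psi_\tau=\mathrm{id}+v/P$. The function $v$ is supported in $I$, is Lipschitz uniformly in $N$, and is within $C_M/N$ of $\psi_\tau/\rho$. The relative entropy of the image of the Wishart density under $\mathrm{id}+\theta v/P$, with respect to that density, is

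$$
k(\theta)=\mathbb E\Big[-\sum_{i\le j}\log\Big(1+\frac\theta Pv[\lambda_i,\lambda_j]\Big)+\sum_i\log\frac{w(\lambda_i)}{w(\lambda_i+\theta v(\lambda_i)/P)}\Big].
$$

The terms $i=j$ come from the Jacobian. Since $k\ge0$ on $[-1,1]$ and $k(0)=0$, we have $k'(0)=0$. Bounding $k''$ gives

$$
k(1)\le C\,\mathbb E\Big[\frac1{P^2}\sum_{i,j}v[\lambda_i,\lambda_j]^2+\frac1P\sum_iv(\lambda_i)^2\Big].
$$

The divided differences are uniformly bounded, and equicontinuous away from the diagonal. So we may replace the empirical measure by $\rho$, and $v$ by $\psi_\tau/\rho$, at a cost $o(1)$. This gives

$$
k(1)\le C\big([\psi_\tau]^2+\|\psi_\tau\|_2^2\big)+o(1).
$$

Since $\psi_\tau$ is supported in $I$, we have $\|\psi_\tau\|_2^2\le C[\psi_\tau]^2$. Now (5.2) and Pinsker's inequality prove (a).

(b) Let $s(\theta)$ be the affine path with $s(0)=\sqrt{\Psi_\tau(\lambda)}$ and $s(1)=\sqrt{\lambda^\tau}$. By Lemma 7,

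$$
a_N:=\frac N{2t}|s(1)-s(0)|^2\le N^{-\varepsilon+o(1)}.
$$

For $|\theta|\le N^{\varepsilon/2}$, the list $s(\theta)^2$ lies in $J^P$, and each of its points is within $C_M/N$ of the corresponding point of $\lambda$. Thus $D(s(\theta)^2)\le2K$, and (4.4) gives $F_t(s(\theta)^2)\le e^{CK^2}$.

By (4.2) applied to $1+F$, the function $\log(1+F_t(s(\theta)^2))+a_N\theta^2$ is convex. On $|\theta|\le N^{\varepsilon/2}$ it takes values in $[0,N^{o(1)}]$. Its values at $0$ and $1$ therefore differ by at most $N^{-\varepsilon/2+o(1)}$. ∎

### 5.4 The value $\tau=1$ gives a large discrepancy

**Lemma 9.** *Let $\lambda$ be rigid, and let $XX^T$ have spectrum $\lambda^1$. With probability $1-o(1)$ over $G$, the matrix $\sqrt{1-t}\,X+\sqrt t\,G$ has $d_K\ge2N^{-1/2-3\varepsilon}$.*

*Proof.* Put $m_\lambda(z)=P^{-1}\sum_i(z-\lambda_i)^{-1}$ and $m_\rho(z)=\int(z-x)^{-1}\rho(x)\,dx$. Integration by parts shows that every spectrum satisfies

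$$
|m_\lambda(z)-m_\rho(z)|\le\pi d_K/\operatorname{Im}z.\tag{5.6}
$$

Let $z_0=x_0+i\sigma$ and $\vartheta=\sigma^{-1-\kappa}/N$, so that $N^{-9\varepsilon/2}\le\vartheta\le N^{-4\varepsilon}$. Since $g(x_0+i0)=1$ and $g'(x_0+i0)\neq0$, the quantity $|(\log S)'(z_0)|$ is comparable to $\sigma^{-1-\kappa}$. Differentiate (5.3) by Cauchy's estimate, and use (5.6) for the rigid list $\lambda$. We get

$$
c_M\vartheta\le|m_{\lambda^1}(z_0)-m_\rho(z_0)|\le C_M\vartheta.\tag{5.7}
$$

The smoothed matrix has the law of the Ornstein-Uhlenbeck process $dX_s=-\frac12X_s\,ds+N^{-1/2}dW_s$, started at $X$, at time $s_*=-\log(1-t)\le2t$. Let $\lambda_i(s)$ be the eigenvalues of $X_sX_s^T$, and let $m_s$ be their transform. With $\Pi(z,m)=\alpha zm^2-(z+\alpha-1)m+1$, Itô's formula gives

$$
dm_s(z)=-\frac d{dz}\Pi(z,m_s(z))\,ds+\frac2{NP}\sum_i\frac{\lambda_i(s)}{(z-\lambda_i(s))^3}\,ds+d\mathcal M_s(z).
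$$

The martingale has quadratic variation rate $4N^{-1}P^{-2}\sum_i\lambda_i(s)|z-\lambda_i(s)|^{-4}$.

Follow the characteristic $\dot z_s=\partial_m\Pi(z_s,m_s(z_s))$ from $z_0$. Along it, the first term of the drift reduces to $-(\partial_z\Pi)(z_s,m_s(z_s))$. Stop when $|z_s-z_0|=\sigma/2$ or $|m_s(z_s)-m_0(z_0)|=1$. Until this time or $s_*$, whichever comes first, we have $|z_s-z_0|\le Ct=o(\sigma)$. On the same time interval, Doob's inequality gives

$$
\mathbb E_W\sup_s|m_s(z_s)-m_0(z_0)|\le C\Big(t+\frac t{N\sigma^3}+\frac{\sqrt t}{N\sigma^2}\Big)\le CN^{-5\varepsilon}=o(\vartheta).
$$

So with probability $1-o(1)$ no stopping occurs, and $m_s(z_s)$ changes by $o(\vartheta)$. The function $m_\rho$ is Lipschitz in the upper half-plane near $x_0$, so $m_\rho(z_s)$ also changes by $o(\vartheta)$. By (5.6) and (5.7), at time $s_*$ we have

$$
d_K\ge c_M\sigma\vartheta\ge c_MN^{-1/2-5\varepsilon/2}.\qquad∎
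$$

### 5.5 The extrapolation scheme

*Proof of Theorem 2.* Let $b=\min\{1,(N^{1/2+3\varepsilon}d_K-1)_+\}$. Let $F\in\mathcal V_n$ be invariant, with $F\ge b$ and $\mathbb EF\le1$. By Lemma 4, it suffices to show that $\mathbb EF\to1$ uniformly over such $F$.

Choose $\mu$ and $\Gamma$ by Lemma 6, and let $\mathcal F$ be the form (4.1) built from $F_t$. Let $\lambda$ be rigid. On $\Gamma$ we have $|\phi_\lambda|\le e^{CK^2}$ by (2.3), and $\phi_{\lambda^\tau}=\phi_\lambda S_\tau(1+O(e^{-K^3}))$ by (5.3). Hence Lemma 5 and (4.3) give

$$
F_t(\lambda^\tau)=\mathcal F(\phi_\lambda S_\tau)+o(1)\qquad(\tau\in[0,1/8]\cup\{1\}).
$$

The first term on the right is a polynomial of degree at most $n$ in $\tau$.

Let $\tau_j=j/(8n)$ for $0\le j\le n$. Let $c_j$ be the Lagrange coefficients that extrapolate from these nodes to $\tau=1$. They depend only on $n$, and $\sum_jc_j=1$. Put $Y_j=F_t(\Psi_{\tau_j}(\lambda))\ge0$, which is defined for every spectrum. For rigid $\lambda$, Lemmas 9 and 8(b) give

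$$
1-o(1)\le F_t(\lambda^1)=\sum_jc_jY_j+o(1)\Big(1+\sum_jY_j\Big).\tag{5.8}
$$

Now draw $\lambda$ from $\mathbb P$. Since $\Psi_0$ is the identity, $\mathbb EY_0=\mathbb EF\le1$. By Lemma 8(a), the law of each $Y_j$ is within $\upsilon=CM^{-1/2}+o(1)$ of the law of $Y_0$ in total variation.

Fix $\zeta\in(0,1)$. There is $L\in[1,e^{1/\zeta}]$ with $L\,\mathbb P(Y_0>L)\le\zeta$, since otherwise integrating the tail would give $\mathbb EY_0>1$. Let $\mathcal A$ be the event that $\lambda$ is rigid and that $Y_j\le L$ for all $j$. Then

$$
L\,\mathbb P(\mathcal A^c)\le(n+1)(\zeta+e^{1/\zeta}\upsilon)+o(1),
$$

and for each $j$,

$$
\big|\mathbb E[Y_j\mathbf 1_{\mathcal A}]-\mathbb E\min(Y_0,L)\big|\le L\upsilon+L\,\mathbb P(\mathcal A^c).
$$

Integrate the inequality between the outer terms of (5.8) over $\mathcal A$, and use $\sum_jc_j=1$. We obtain

$$
\mathbb EF\ge\mathbb E\min(Y_0,L)\ge1-C\big(\zeta+e^{1/\zeta}M^{-1/2}\big)-o(1).
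$$

The function $b$ depends on neither $M$ nor $\zeta$. Letting $N\to\infty$, then $M\to\infty$, then $\zeta\to0$ proves the first claim. The second claim follows from the first and Theorem 1(a), because $\mathcal G_n\subset\mathcal G_2$. ∎

## 6 Conclusions

For $0<\alpha<1$, the replica derivation of the Marchenko-Pastur law can be carried out with two replicas and not with one. Two exact replicas fix the limiting spectrum, its edges and the subcritical free energy of the analog model. They locate the spectral distribution function to within $N^{-1/2+o(1)}$, and no fixed number of further replicas improves this exponent. In particular, neither optimal eigenvalue rigidity nor large deviations at speed $N^2$ can be deduced from (1.1) with $n$ fixed.

The ensembles in Theorems 2 and 3 are obtained by duality, and we have no explicit way to sample them. A diagonal argument extends Theorem 2 to some slowly diverging sequence $n=n(N)$, whereas $n=P$ determines the law of the weights. We have not determined the exponent when $n$ is a power of $N$, nor the subpolynomial factor in the rate at fixed $n$.
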